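# An Arcsine Law for Influence Functions under Contrastive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Versatile Influence Function* (VIF) of Deng, Tang and Ma estimates the effect of deleting a training object from a non-decomposable loss. It was derived as a finite-difference approximation to the classical *influence function* (IF). We ask whether the two agree under a contrastive loss, and which one is right if they do not. For InfoNCE with a bilinear critic on von Mises–Fisher pairs, the answer is determined by $\gamma$, the ratio of the mutual information of a pair to the logarithm of the batch size. VIF predicts leave-one-out retraining for every $\gamma$. The classical IF does so if and only if $\gamma\le1$. Above this threshold, the ratio of the IF to the true deletion effect, weighted by the squared effect, follows the generalized arcsine law $\mathrm{Beta}(\alpha,1-\alpha)$ with $\alpha=\max\{\gamma^{-1/2},1/2\}$. Its correlation with retraining tends to $\sqrt{2\alpha/(1+\alpha)}$, and no Taylor expansion of fixed order in the data weights is accurate. In the same regime the sandwich and jackknife variance estimators are both inconsistent, while the sum of products of IF and VIF is consistent. We also prove a finite-sample guarantee for VIF that holds for any data distribution with a well-specified linear critic.

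## 1 Introduction

Data attribution by influence functions replaces the deletion of a training point with an infinitesimal change in its weight (Hampel, 1974; Koh and Liang, 2017). Deng, Tang and Ma (2024) extended this approach to *non-decomposable* losses, whose terms involve many training objects at once. Their VIF starts from the statistical definition of the IF and replaces a derivative of the loss by a finite difference. They justify it by its closeness to the IF: the two coincide for M-estimators and differ by $O_p(1/n)$ for Cox regression. For contrastive losses their evidence is experimental.

The Cox argument relies on each object having a vanishing share of every softmax in which it appears. Contrastive training aims at the opposite situation, in which one candidate takes nearly all the mass. This suggests a question. *Under a contrastive loss, does VIF still approximate the IF? If it does not, which of the two describes leave-one-out (LOO) retraining?*

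We answer this question in a standard model of contrastive learning. Let $\mathsf I$ be the mutual information of a positive pair and $N$ the batch size. When $\mathsf I/\log N$ tends to a limit at most one, IF, VIF and LOO agree. Above one, the IF separates from the other two, so the finite difference is correct and the derivative it was meant to approximate is wrong. In full-batch training on $n=e^{c\mathsf I}$ pairs, VIF is accurate for every $c>1/4$, whereas the IF requires $c\ge1$. For $c<1/4$ the loss has no minimizer.

We determine the whole limiting distribution of the error. It yields closed forms for the Pearson correlation with retraining, for the error of every higher-order IF, and for the bias of two standard variance estimators. It also yields a variance estimator that needs no retraining and is consistent on both sides of the threshold. The failure occurs for a convex, well-specified loss with far fewer parameters than samples.

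## 2 Related Work

**Accuracy of Data Attribution.** For regular decomposable losses, Taylor expansions in the data weights approximate LOO retraining, with bounds that improve with the order (Giordano, Jordan and Broderick, 2019). A known source of error is the change in the Hessian after deletion, which a Newton step corrects (Pregibon, 1981; Rubinstein and Hopkins, 2025). In our setting that change is negligible, and the error arises inside the softmax. Our control of Newton steps uses the self-concordance argument of Bach (2010).

**Attribution for Contrastive Learning.** Park et al. (2023) treat the CLIP loss as a classification loss, and Ki and Chung (2026) use scores in representation space. The closest method is that of Hu et al. (2024), who linearize the loss in weights attached to a pair's positive and negative roles and give an error bound for convex losses. We show when exact linearization in the weights has a relative error that does not vanish. We know of no earlier threshold or limit law for this error.

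**Softmax over Many Candidates.** InfoNCE cannot certify more than $\log N$ nats of mutual information (van den Oord, Li and Vinyals, 2018; Poole et al., 2019). Ma and Collins (2018) prove asymptotic normality of ranking-based contrastive estimation with a fixed number of negatives. Our data model is that of Zimmermann et al. (2021).

Two ingredients of our analysis have classical counterparts. The exponent in Lemma A.3(a), with its breaks at $\gamma=1$ and $\gamma=4$, is the random coding exponent of a very noisy channel (Gallager, 1968). It also appears in Gaussian database alignment (Dai, Cullina and Kiyavash, 2023). The generalized arcsine law describes a size-biased Poisson–Dirichlet weight (Pitman and Yor, 1997), and such weights govern the frozen phase of the random energy model of Derrida (1981). Our contribution is to show that this law governs the influence of data on a trained model.

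## 3 Influence under Contrastive Loss

### 3.1 Preliminaries: Attribution Methods

Let $z_i=(u_i,v_i)$, $i=1,\dots,n$, be training pairs, split into fixed batches of size $N\ge3$. Write $S(i)$ for the batch containing $i$. Full-batch training is the case $N=n$. Given a feature map $\phi(u,v)\in\mathbb R^D$ with $\|\phi\|\le1$, put $x_{ij}=\phi(u_i,v_j)$. The InfoNCE loss with presence vector $b$ is

$$
\mathcal L(\theta,b)=\sum_{i=1}^n b_i\Big(-\theta^\top x_{ii}+\log\sum_{j\in S(i)}b_j e^{\theta^\top x_{ij}}\Big). \tag{1}
$$

The formula also makes sense for positive real weights. Let $\hat\theta(b)$ be its minimizer, $\hat\theta=\hat\theta(\mathbf 1)$, $\hat H=\nabla^2\mathcal L(\hat\theta,\mathbf 1)$, and $\mathbf 1_{-k}=\mathbf 1-e_k$.

**Definition 3.1 (Attribution Methods).** In the normalization of Deng, Tang and Ma,

$$
\begin{aligned}
\mathrm{LOO}(k)&=n\big(\hat\theta-\hat\theta(\mathbf 1_{-k})\big),\\
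\mathrm{VIF}(k)&=-n\hat H^{-1}\nabla\big(\mathcal L(\hat\theta,\mathbf 1)-\mathcal L(\hat\theta,\mathbf 1_{-k})\big),\\
\mathrm{IF}^{(K)}(k)&=-n\sum_{m=1}^K\frac1{m!}\,\frac{d^m}{ds^m}\hat\theta(\mathbf 1-se_k)\Big|_{s=0}.
\end{aligned}
$$

We write $\mathrm{IF}=\mathrm{IF}^{(1)}$. The *positive-only* attribution $\mathrm{POS}(k)$ is $-n\hat H^{-1}$ times the gradient of the $k$-th summand of (1) at $(\hat\theta,\mathbf 1)$. It treats the loss as if it were decomposable.

**Remark 1 (The Statistical IF).** For $N=n$, the parameter $\hat\theta(b)$ minimizes

$$
\mathbb E_{(u,v)\sim P}\Big[-\theta^\top\phi(u,v)+\log\mathbb E_{(u',v')\sim P}\,e^{\theta^\top\phi(u,v')}\Big]
$$

at $P\propto\sum_i b_i\delta_{z_i}$. The mixture $(1-\varepsilon)\mathbb P_n+\varepsilon\delta_{z_k}$ corresponds to $b=\mathbf 1+\frac{n\varepsilon}{1-\varepsilon}e_k$. Hence $\mathrm{IF}(k)$ is exactly the Gateaux derivative that VIF was designed to approximate.

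### 3.2 The Derivative and the Finite Difference

Let $p_{ij}\propto e^{\theta^\top x_{ij}}$ be the softmax weights of anchor $i$ on $j\in S(i)$, with $p_{ij}=0$ outside the batch. Define

$$
r_{ik}=\mathbb 1\{i=k\}-p_{ik},\qquad
y_{ik}=x_{ik}-\sum_{j\ne k}\frac{p_{ij}}{1-p_{ik}}\,x_{ij},\qquad
\xi_{ik}=r_{ik}\,y_{ik}.
$$

A hat denotes evaluation at $\hat\theta$. Write $U(\theta,b)=-\nabla\mathcal L(\theta,b)$.

**Lemma 3.1 (Downweighting One Pair).** We have $U(\theta,\mathbf 1)=\sum_i\xi_{ii}$, and for $s\le1$,

$$
\Gamma_k(\theta,s):=U(\theta,\mathbf 1)-U(\theta,\mathbf 1-se_k)=\sum_i\frac{s(1-p_{ik})}{1-sp_{ik}}\,\xi_{ik}. \tag{2}
$$

Consequently,

$$
\mathrm{VIF}(k)=n\hat H^{-1}\sum_i\hat\xi_{ik},\qquad
\mathrm{IF}(k)=n\hat H^{-1}\sum_i(1-\hat p_{ik})\hat\xi_{ik},\qquad
\mathrm{POS}(k)=n\hat H^{-1}\hat\xi_{kk}.
$$

All proofs are in Appendix A. The lemma shows that the IF discounts each term of VIF by $1-\hat p_{ik}$. What matters is the distribution of this discount over the terms that carry the influence.

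### 3.3 VIF Tracks Retraining

Call the critic *well specified* if the pairs are i.i.d. and their law has density $w(u,v)=\exp(\theta^{*\top}\phi(u,v)-c(u))$ with respect to the product of its marginals, for some $\theta^*$ and some function $c$. Let $V=(v_1,\dots,v_n)$, write $\mathbb E_V$ for expectation given $V$, and put $J_V=\mathbb E_V\nabla^2\mathcal L(\theta^*,\mathbf 1)$. We use the notation $\|x\|_G^2=x^\top Gx$.

**Theorem 3.1 (Uniform Relative Accuracy of VIF).** There is an absolute constant $C$ with the following property. Suppose the critic is well specified and $\lambda:=\lambda_{\min}(J_V)\ge C\log n$. Given $V$, with probability at least $1-C(D/\lambda+1/n)$, the minimizers $\hat\theta$ and $\hat\theta(\mathbf 1_{-k})$ all exist uniquely, and

$$
\|\mathrm{LOO}(k)-\mathrm{VIF}(k)\|_{\hat H}\le\frac{C\log n}{\lambda}\,\|\mathrm{VIF}(k)\|_{\hat H}\qquad\text{for every }k.
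$$

No bound on $\theta^*$, on the density ratio, or on individual softmax weights is assumed. The proof uses the fact that, given $V$, each candidate receives total softmax weight exactly one in expectation.

### 3.4 The Arcsine Law

To compare with the IF, we specialize the model. Let $(u,v)$ have density proportional to $e^{\kappa u^\top v}$ on the product of two unit spheres in $\mathbb R^d$. We learn a full bilinear critic $u^\top\theta v$. Thus $\phi(u,v)=uv^\top$, $D=d^2$, and $\theta^*=\kappa I$. Matrices in this parameter space carry the Frobenius norm and inner product. Let $N\to\infty$ with

$$
\frac d{\log N}\to\infty,\qquad d\le N^{o(1)},\qquad\frac{\kappa^2}{2d\log N}\to\gamma\in(0,\infty). \tag{3}
$$

Then $\mathsf I=(\gamma+o(1))\log N$; see Appendix A.3. The number of batches is arbitrary when $\gamma<4$. When $\gamma\ge4$, we require

$$
\liminf\frac{\log n}{\log N}>\frac\gamma2-1. \tag{4}
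$$

The exponent in (4) is sharp. If the limit superior is below $\gamma/2-1$, the loss has no minimizer with probability tending to one.

Define

$$
\alpha=\begin{cases}1,&\gamma\le1,\\ \gamma^{-1/2},&1<\gamma<4,\\ 1/2,&\gamma\ge4.\end{cases}
$$

If $\alpha=1$, let $B=1$. Otherwise let $B$ have the *generalized arcsine law* $\mathrm{Beta}(\alpha,1-\alpha)$, with density $\frac{\sin\pi\alpha}{\pi}t^{\alpha-1}(1-t)^{-\alpha}$ on $(0,1)$. Put $B_K=1-(1-B)^K$.

**Attributing a Target Function.** We attribute $\langle A,\theta\rangle$, where $A\ne0$ is deterministic and

$$
(\operatorname{tr}A)^2\log N=o(d\|A\|^2). \tag{5}
$$

Every matrix of bounded rank satisfies (5), so the similarity score of any test pair is covered. Let $J=\mathbb EJ_V$ and $\tau^2=\langle A,J^{-1}A\rangle$. Define $\mathsf{loo}\in\mathbb R^n$ by

$$
\mathsf{loo}_k=\frac{\langle A,\mathrm{LOO}(k)\rangle}{n\tau},
$$

and define $\mathsf{vif}$, $\mathsf{if}^{(K)}$ and $\mathsf{pos}$ in the same way.

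**Theorem 3.2 (Arcsine Law).** In this setting, all quantities in Definition 3.1 exist with probability tending to one. Fix $K\ge1$. The limits in (a)–(c) hold in probability.

(a) $\|\mathsf{vif}-\mathsf{loo}\|\to0$ and $\|\mathsf{loo}\|^2\to1/\alpha$.

(b) For every bounded continuous $\psi:\mathbb R\to\mathbb R$,

$$
\sum_{k:\,\mathsf{loo}_k\ne0}\frac{\mathsf{loo}_k^2}{\|\mathsf{loo}\|^2}\;\psi\Big(\frac{\mathsf{if}^{(K)}_k}{\mathsf{loo}_k}\Big)\to\mathbb E\,\psi(B_K).
$$

(c) $\langle\mathsf{if}^{(K)},\mathsf{loo}\rangle\to\mathbb EB_K/\alpha$ and $\|\mathsf{if}^{(K)}\|^2\to\mathbb EB_K^2/\alpha$. Also $\langle\mathsf{pos},\mathsf{loo}\rangle\to1$ and $\|\mathsf{pos}\|^2\to1$.

(d) $\langle A,\hat\theta-\theta^*\rangle/\tau$ converges in law to $\mathcal N(0,1)$.

To read part (b), draw a training pair with probability proportional to its squared true influence. The classical IF reports a random fraction $B$ of that influence. For $\gamma>1$, the density of $B$ is unbounded near zero, so some influential pairs are almost entirely missed.

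The mechanism is as follows. For $\gamma>1$, most anchors identify their positives with confidence and contribute little to the gradient. The fit is driven by rare anchors for which a few candidates compete. Deleting one competitor changes that softmax by a constant amount, which a derivative at full weight does not capture.

## 4 Consequences

Both corollaries hold under the assumptions of Theorem 3.2, with convergence in probability.

### 4.1 Attribution Performance

Deng, Tang and Ma evaluate attribution by its Pearson correlation with LOO retraining. In our model this criterion has an exact limit.

**Corollary 4.1 (Correlation and Error).** The Pearson correlations of $\mathsf{vif}$, $\mathsf{if}^{(1)}$ and $\mathsf{pos}$ with $\mathsf{loo}$ converge respectively to

$$
1,\qquad\sqrt{\frac{2\alpha}{1+\alpha}},\qquad\sqrt\alpha.
$$

For every fixed $K$,

$$
\frac{\|\mathsf{if}^{(K)}-\mathsf{loo}\|^2}{\|\mathsf{loo}\|^2}\to\prod_{j=1}^{2K}\Big(1-\frac\alpha j\Big).
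$$

For $\gamma>1$ the product is positive, and it decays only at the rate $K^{-\alpha}$. One finite difference therefore outperforms any fixed number of derivatives. Since correlation is scale invariant, a common rescaling of the IF scores does not repair them.

| $\mathsf I/\log N$ | Correlation, VIF | Correlation, IF | Correlation, POS | Relative squared error, IF |
|---|---|---|---|---|
| $\le1$ | 1 | 1 | 1 | 0 |
| $2$ | 1 | 0.910 | 0.841 | 0.189 |
| $\ge4$ | 1 | 0.816 | 0.707 | 0.375 |

*Table 1: Limits computed from Corollary 4.1.*

### 4.2 Variance Estimation

In statistics, squared influences are summed to estimate sampling variance. Using the IF gives the sandwich estimator, and using LOO gives the jackknife.

**Corollary 4.2 (Variance Estimators).** We have

$$
\frac{\sum_k\langle A,\mathrm{IF}(k)\rangle^2}{n^2\tau^2}\to\frac{1+\alpha}2,\qquad
\frac{\sum_k\langle A,\mathrm{LOO}(k)\rangle^2}{n^2\tau^2}\to\frac1\alpha.
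$$

For every $\gamma$, the mixed estimator

$$
\hat\tau^2=\frac1{n^2}\sum_k\langle A,\mathrm{IF}(k)\rangle\,\langle A,\mathrm{VIF}(k)\rangle
$$

satisfies $\hat\tau^2/\tau^2\to1$. Normal confidence intervals based on $\hat\tau$ therefore have asymptotically exact coverage.

For $\gamma\ge4$, nominal 95% intervals have limiting coverage 91.0% with the sandwich and 99.4% with the jackknife. The direction of the jackknife bias is the one familiar from Efron and Stein (1981).

## 5 Conclusion

In the model studied here, VIF and the classical IF agree exactly when the limiting ratio of mutual information to log batch size is at most one. Beyond that point VIF continues to track retraining, and the IF is discounted by an arcsine-distributed factor. For contrastive losses, then, the case for VIF rests on its direct agreement with retraining.

**Limitation and Future Work.** Both theorems concern a well-specified critic that is linear in its parameters, a one-directional loss, and fixed batches. The arcsine law also uses the spherical model and the scaling (3). We do not treat deep encoders, the symmetrized CLIP loss, or batches reshuffled during training, and we report no experiments. Table 1 gives limits, which finite models may approach slowly.

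## References

- F. Bach (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- O. E. Dai, D. Cullina and N. Kiyavash (2023). Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.
- J. Deng, W. Tang and J. W. Ma (2024). A versatile influence function for data attribution with non-decomposable loss. arXiv:2412.01335.
- B. Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24.
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.
- R. G. Gallager (1968). *Information Theory and Reliable Communication*. Wiley.
- R. Giordano, M. I. Jordan and T. Broderick (2019). A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116.
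- F. R. Hampel (1974). The influence curve and its role in robust estimation. *JASA* 69.
- L. Hu et al. (2024). Dissecting representation misalignment in contrastive learning via influence function. arXiv:2411.11667.
- N. Ki and H. W. Chung (2026). InfCLIP: unified data valuation for CLIP pretraining via influence-inspired scoring. arXiv:2611.37323.
- P. W. Koh and P. Liang (2017). Understanding black-box predictions via influence functions. *ICML*.
- Z. Ma and M. Collins (2018). Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. *EMNLP*.
- A. van den Oord, Y. Li and O. Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- S. M. Park et al. (2023). TRAK: attributing model behavior at scale. *ICML*.
- J. Pitman and M. Yor (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability* 25.
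- B. Poole et al. (2019). On variational bounds of mutual information. *ICML*.
- D. Pregibon (1981). Logistic regression diagnostics. *Annals of Statistics* 9.
- I. Rubinstein and S. B. Hopkins (2025). On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572.
- R. S. Zimmermann et al. (2021). Contrastive learning inverts the data generating process. *ICML*.

## Appendix A: Omitted Derivations

The positive constants $c,C$ may change from line to line. They are absolute in A.1 and A.2 unless subscripted. Afterwards they may depend on $\gamma$, $K$ and fixed test functions. Put $\Lambda_k=\sum_i|r_{ik}|$, and note that $\|y_{ik}\|\le2$.

We use two standard inequalities.

- **Efron–Stein** (Boucheron, Lugosi and Massart, 2013, Theorem 3.1, applied coordinatewise). If $F$ is a square-integrable vector function of independent $z_1,\dots,z_n$ and $F_l$ does not depend on $z_l$, then $\mathbb E\|F-\mathbb EF\|^2\le\sum_l\mathbb E\|F-F_l\|^2$.
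- **Spherical moment bound.** If $\zeta$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb Ee^{t^\top\zeta}\le e^{\|t\|^2/(2m)}$.

### A.1 Proof of Lemma 3.1 and Deterministic Bounds

*Proof of Lemma 3.1.* Fix a row $i$, and write $p=p_{ik}$, $y=y_{ik}$. With $b_k=1-s$, the softmax weight of $k$ becomes $\pi=(1-s)p/(1-sp)$, and the softmax mean of the features is $x_{ik}-(1-\pi)y$. In particular, row $k$ contributes $(1-p)y=\xi_{kk}$ to $U(\theta,\mathbf 1)$.

A row $i\ne k$ contributes $(\pi-p)y$ to $\Gamma_k$. Row $k$ contributes $[(1-p)-(1-s)(1-\pi)]y$. Both expressions equal $\frac{s(1-p)}{1-sp}r_{ik}y$, which proves (2).

Taking $s=1$ gives the formula for VIF. The path $\vartheta_k(s)=\hat\theta(\mathbf 1-se_k)$ solves

$$
U(\vartheta_k(s),\mathbf 1)=\Gamma_k(\vartheta_k(s),s). \tag{6}
$$

It is smooth near zero when $\hat H\succ0$. Since $\Gamma_k(\cdot,0)=0$, differentiating gives $-\hat H\vartheta_k'(0)=\sum_i(1-\hat p_{ik})\hat\xi_{ik}$. ∎

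**Lemma A.1.**

(a) If $\theta$ moves by at most $\delta$, then $p_{ik}$, $|r_{ik}|$ and $\nabla^2\mathcal L(\theta,b)$ change by factors between $e^{-2\delta}$ and $e^{2\delta}$, the last in the semidefinite order. For $\delta\le1$ and $K\ge0$, the vector $p_{ik}^K\xi_{ik}$ changes by at most $C_K\delta|r_{ik}|$.

(b) $\|\nabla^2\mathcal L(\theta,\mathbf 1)-\nabla^2\mathcal L(\theta,\mathbf 1_{-k})\|_F\le5\Lambda_k$.

(c) Let $G=\nabla^2\mathcal L(\theta,b)\succ0$ and $g=U(\theta,b)$. Suppose $\eta:=\|g\|_{G^{-1}}/\sqrt{\lambda_{\min}(G)}\le1/8$. Then $\mathcal L(\cdot,b)$ has a unique minimizer $\theta+\Delta$, and

$$
\|\Delta\|\le2\eta,\qquad\|\Delta-G^{-1}g\|_G\le6\eta\|g\|_{G^{-1}}.
$$

*Proof.* (a) Each logit moves by at most $\delta$. Every softmax probability, including conditional ones, therefore changes by a factor within $e^{\pm2\delta}$. The same holds for variances, because $\operatorname{Var}X=\min_t\mathbb E(X-t)^2$, and the Hessian is a sum of softmax covariances. For $\delta\le1$, both $y_{ik}$ and $p_{ik}$ move by at most $C\delta$, which gives the last claim.

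(b) Let $\Sigma_i$ and $\Sigma_i^{-k}$ be the softmax covariances of row $i$ with and without candidate $k$. Then $\operatorname{tr}\Sigma_i^{-k}\le1$ and

$$
\Sigma_i=(1-p_{ik})\Sigma_i^{-k}+p_{ik}(1-p_{ik})y_{ik}y_{ik}^\top.
$$

Hence $\|\Sigma_i-\Sigma_i^{-k}\|_F\le5p_{ik}$ and $\|\Sigma_k\|_F\le5(1-p_{kk})$. Sum over the rows.

(c) By (a) the loss is strictly convex. Assume $g\ne0$. On the ellipsoid $\|\Delta\|_G=2\|g\|_{G^{-1}}$ we have $\|\Delta\|\le2\eta\le1/4$, so

$$
\Delta^\top\nabla\mathcal L(\theta+\Delta,b)\ge(e^{-1/2}-\tfrac12)\|\Delta\|_G^2>0.
$$

The minimizer thus lies inside the ellipsoid. It solves $\bar G\Delta=g$, where $\bar G$ is the average Hessian along the segment and $e^{-4\eta}G\preceq\bar G\preceq e^{4\eta}G$. Finally, $e^{4\eta}-1\le6\eta$. ∎

### A.2 Proof of Theorem 3.1

From here on, quantities without hats or arguments are evaluated at $(\theta^*,\mathbf 1)$. In particular, $H=\sum_i\Sigma_i$ is the Hessian there. Given $V$, the rows are independent, since row $i$ depends only on $u_i$. Put $\epsilon_k=\mathbb E_V(1-p_{kk})$. The next lemma is a form of Bayes' rule, often called the Nishimori identity.

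**Lemma A.2.** Let $\varphi$ be a bounded function, which may depend on $V$ and $k$. Then

$$
\sum_i\mathbb E_V[r_{ik}\varphi(u_i)]=0, \tag{7}
$$

$$
\sum_i\mathbb E_V[r_{ik}^2\varphi(u_i)]=\sum_i\mathbb E_V[p_{ik}(1-p_{ik})\varphi(u_i)]=\mathbb E_V[(1-p_{kk})\varphi(u_k)]. \tag{8}
$$

Moreover,

$$
\mathbb E_VU=0,\qquad\sum_k\mathbb E_V\xi_{kk}\xi_{kk}^\top=J_V, \tag{9}
$$

$$
\mathbb E_V\Lambda_k=2\epsilon_k,\qquad\mathbb E_V\Lambda_k^2\le6\epsilon_k,\qquad\mathbb E_Ve^{\Lambda_k}\le32. \tag{10}
$$

*Proof.* Given $V$, the anchor $u_i$ has density $w(\cdot,v_i)$ with respect to the marginal $P_u$. Therefore

$$
\sum_i\mathbb E_V[p_{ik}\varphi(u_i)]=\int\sum_{i\in S(k)}w(u,v_i)\,\frac{w(u,v_k)}{\sum_{j\in S(k)}w(u,v_j)}\,\varphi(u)\,P_u(du)=\mathbb E_V\varphi(u_k).
$$

This is (7). For $i\in S(k)$, the quantities $p_{ik}$ and $y_{ik}$ are the values at $u_i$ of functions depending only on $(V,k)$, so they may be absorbed into $\varphi$. Writing $r_{ik}^2=\mathbb 1\{i=k\}(1-2p_{ik})+p_{ik}^2$ then gives (8).

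For (9), apply the displayed identity to $(1-p_{ik})y_{ik}=x_{ik}-\sum_jp_{ij}x_{ij}$ and to its outer square, and sum over $k$.

Taking $\varphi=1$ gives $\mathbb E_V\Lambda_k=2\epsilon_k$. Given $V$, $\Lambda_k$ is a sum of independent variables in $[0,1]$. Thus $\mathbb E_V\Lambda_k^2\le2\epsilon_k+4\epsilon_k^2$ and $\mathbb E_Ve^{\Lambda_k}\le e^{2(e-1)}\le32$. ∎

*Proof of Theorem 3.1.* The matrices $X_i=J_V^{-1/2}\Sigma_iJ_V^{-1/2}$ are conditionally independent and satisfy $0\preceq X_i\preceq\lambda^{-1}I$. Hence

$$
\mathbb E_V\Big\|\sum_iX_i-I\Big\|_F^2\le\sum_i\mathbb E_V\operatorname{tr}X_i^2\le D/\lambda.
$$

By (9) and independence, $\mathbb E_V\|U\|_{J_V^{-1}}^2\le D$. Together with (10), Markov's inequality shows that, with the stated probability,

$$
H\succeq J_V/2,\qquad\|U\|_{J_V^{-1}}\le\sqrt\lambda/16,\qquad\max_k\Lambda_k\le2\log n.
$$

On this event Lemma A.1(c) gives $\|\hat\theta-\theta^*\|\le1/4$. Part (a) then gives $\hat H\succeq(\lambda/4)I$ and $\hat\Lambda_k\le4\log n$.

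Fix $k$, and let $G=\nabla^2\mathcal L(\hat\theta,\mathbf 1_{-k})$ and $g=U(\hat\theta,\mathbf 1_{-k})=-\sum_i\hat\xi_{ik}$. By part (b),

$$
\|\hat H^{-1/2}G\hat H^{-1/2}-I\|_{\mathrm{op}}\le80\log n/\lambda\le1/2.
$$

Also $\|g\|\le8\log n$, so part (c) applies with $\eta\le64\log n/\lambda\le1/8$. For $\Delta=\hat\theta(\mathbf 1_{-k})-\hat\theta$ we obtain

$$
\|\Delta-\hat H^{-1}g\|_{\hat H}\le\|\Delta-G^{-1}g\|_{\hat H}+\|(G^{-1}-\hat H^{-1})g\|_{\hat H}\le\frac{C\log n}\lambda\|\hat H^{-1}g\|_{\hat H}.
$$

Since $\mathrm{LOO}(k)=-n\Delta$ and $\mathrm{VIF}(k)=-n\hat H^{-1}g$, the theorem follows. ∎

### A.3 The Law of One Softmax

**Setup and Notation.** Assume (3), and put $L=\log N$, $\beta=\sqrt\gamma$ and $\ell=2\beta L$. Consider anchor 1, with batch $\{1,\dots,N\}$. Its logits $T_j=\kappa u_1^\top v_j$ are independent. For $j\ge2$ they have density

$$
f_0(t)=f_0(0)(1-t^2/\kappa^2)_+^{(d-3)/2}\le f_0(0)e^{-(d-3)t^2/(2\kappa^2)},\qquad f_0(0)\asymp\sqrt d/\kappa.
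$$

The positive logit $T_1$ has the log-concave density $f(t)=e^tf_0(t)/\mathbb Ee^{T_2}$.

Since $L^2/\kappa^2\to0$, we have $f_0(x\ell)=N^{-x^2+o(1)}$ uniformly for bounded $x$. Together with the Gaussian upper bound, this gives, for each fixed real $s$,

$$
\mathbb Ee^{sT_2}=N^{\gamma s^2+o(1)},\qquad\mathbb Ee^{sT_1}=N^{\gamma(s^2+2s)+o(1)}. \tag{11}
$$

Uniformly for bounded $x$, direct calculation then gives

$$
f(x\ell)=N^{-(x-\beta)^2+o(1)},\qquad(\log f)'(x\ell)=1-x/\beta+o(1). \tag{12}
$$

Jensen's inequality in (11), with $s\to0$ from both sides, yields $\mathbb ET_1=(2\gamma+o(1))L$. Hence $\mathsf I=\mathbb ET_1-\log\mathbb Ee^{T_2}=(\gamma+o(1))L$.

Define

$$
R=\log\sum_{j\ge2}e^{T_j},\qquad q_j=e^{T_j-R},\qquad\bar T=\sum_{j\ge2}q_jT_j,
$$

so that $1-p_{11}=(1+e^{T_1-R})^{-1}$. Let $\epsilon=\mathbb E(1-p_{11})$ and $M=n\epsilon$. Let $Q$ be the probability measure with density $(1-p_{11})/\epsilon$ with respect to the original law $\mathbb P$. Finally, let

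$$
\Phi(x)=x^2-1+(\beta-x)_+^2,\qquad x\ge1.
$$

Its unique minimizer is $x_*=\max\{1,\beta/2\}$. The minimum is $(\beta-1)_+^2$ for $\gamma\le4$, and $\gamma/2-1$ for $\gamma\ge4$.

**Lemma A.3.**

(a) $\epsilon=N^{-\Phi(x_*)+o(1)}$.

(b) For continuous $\psi$ on $[0,1]$, we have $\mathbb E_Q[\psi(1-p_{11})\mid T_2,\dots,T_N]\to\mathbb E\psi(B)$ in $Q$-probability.

(c) The mean of $\max_jT_j^2/\kappa^2$ tends to zero under both $\mathbb P$ and $Q$.

(d) $\mathbb E_Q[(1-p_{11})(T_1-\bar T)^2]\ge c$ for large $N$.

*Proof.* **Location of $R$.** Let $\varrho(t)=\mathbb E(1+e^{T_1-t})^{-1}$. This function is increasing, and $\epsilon=\mathbb E\varrho(R)$. Since $R\ge\max_{j\ge2}T_j$, for fixed $0<x<1$ we have

$$
\mathbb P(R\le x\ell)\le\exp(-N^{1-x^2+o(1)}). \tag{13}
$$

For $x\ge1$, the same comparison gives $\mathbb P(R\ge x\ell)\ge N^{1-x^2+o(1)}$. By (12),

$$
\epsilon\ge\tfrac12\,\mathbb P(R\ge x_*\ell)\,\mathbb P(T_1\le x_*\ell)\ge N^{-\Phi(x_*)+o(1)}.
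$$

If $\beta\le1$, this proves (a), and (13) shows that $R/\ell\ge1-o(1)$ in $Q$-probability.

Suppose $\beta>1$. Fix $0<x\le\beta$ and set $s=x/\beta$. We have $e^{sR}\le\sum_{j\ge2}e^{sT_j}$ and $(1+e^z)^{-1}\le e^{-(1-s)z}$. Thus (11) gives

$$
\mathbb P(R\ge x\ell)\le N^{1-x^2+o(1)},\qquad\varrho(x\ell)\le N^{-(\beta-x)^2+o(1)}. \tag{14}
$$

For $x<x'\le\beta$, the event $x\le R/\ell\le x'$ therefore contributes at most $N^{1-x^2-(\beta-x')^2+o(1)}$ to $\epsilon$. The event $R/\ell\ge\beta$ contributes at most $N^{-\Phi(\beta)+o(1)}$, and $\beta>x_*$.

Partition $[1-\delta,\beta]$ into intervals of length at most $\delta$, use (13) below $1-\delta$, and let $\delta\downarrow0$. This proves (a). Since $x_*$ is the unique minimizer, it also proves that $R/\ell\to x_*$ in $Q$-probability.

**Proof of (b).** Under $Q$, given the negative logits, $z=T_1-R$ has density proportional to $f(R+z)/(1+e^z)$. It suffices to consider deterministic sequences of values of $R$ that behave as just described.

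If $\beta>1$, then $x_*/\beta=\alpha$, and (12) gives

$$
f(R+z)/f(R)\to e^{(1-\alpha)z}.
$$

By log-concavity, the ratio is at most $\exp\{z(\log f)'(R)\}$, and $(\log f)'(R)\to1-\alpha\in(0,1)$. By dominated convergence, the conditional density converges in $L^1$ to a multiple of $e^{(1-\alpha)z}/(1+e^z)$. The substitution $t=(1+e^z)^{-1}$ turns this into a multiple of $t^{\alpha-1}(1-t)^{-\alpha}$.

If $\beta\le1$, fix $0<t_0<t_1$. By (12) and concavity, $(\log f)'\le o(1)$ on $[R-t_1,\kappa)$. The unnormalized mass of $z\ge-t_0$ is therefore at most $f(R-t_0)(t_0+1+o(1))$. The mass of $[-t_1,-t_0]$ is at least $f(R-t_0)(t_1-t_0)(\frac12-o(1))$. Since $t_1$ is arbitrary, $z\to-\infty$ in conditional probability. Thus $1-p_{11}\to1$.

**Proof of (c) and (d).** By (11) and (a), there is a constant $C_0$ with $\mathbb P(\max_j|T_j|>C_0L)\le\epsilon/N$. This event has $Q$-probability at most $1/N$. Part (c) follows because $|T_j|\le\kappa$ and $L/\kappa\to0$.

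On $[-C_0L-1,C_0L+1]$, the conditional $Q$-density of $T_1$ has a bounded logarithmic derivative, uniformly in $R$. Since it integrates to one, it is at most $C$ on $[-C_0L,C_0L]$. Hence

$$
Q(|T_1-\bar T|\le\delta)\le C\delta+1/N.
$$

By (b), $Q(1-p_{11}>1/2)\to\mathbb P(B>1/2)>0$. A sufficiently small fixed $\delta$ gives (d). ∎

Part (a) shows that $M\ge n^c$ under the assumptions of Theorem 3.2. In particular, $M$ dominates every fixed power of $d\log n$.

If instead $\limsup\log n/\log N<\gamma/2-1$, then $M\to0$. By Markov's inequality, every $p_{ii}$ exceeds $1/2$ with probability tending to one. On that event $\mathcal L(tI,\mathbf 1)\to0$ as $t\to\infty$, while $\mathcal L(\cdot,\mathbf 1)>0$. No minimizer exists, as claimed after (4).

### A.4 Sums over the Training Set

For a deterministic matrix $a$ and continuous $\psi$ on $[0,1]$, define

$$
W_\psi(a):=\mathbb E\sum_{i,k}\psi(1-p_{ik})\langle a,\xi_{ik}\rangle^2=M\,\mathbb E_Q\big[\psi(1-p_{11})\langle a,y_{11}\rangle^2\big].
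$$

The equality is (8). For $\psi(t)=t$, equation (9) shows that $W_\psi(a)=\langle a,Ja\rangle$. By Jensen's inequality,

$$
\sum_kp_{ik}(1-p_{ik})\langle a,y_{ik}\rangle^2\le\sum_{k,j}p_{ik}p_{ij}\langle a,x_{ik}-x_{ij}\rangle^2=2\langle a,\Sigma_ia\rangle.
$$

Thus (8) also gives, for the constant function $\psi=1$,

$$
W_1(a)\le2\langle a,Ja\rangle. \tag{15}
$$

**Lemma A.4 (Second Moments).** We have $cM/(d^2L)\le\lambda_{\min}(J)\le\operatorname{tr}J\le4M$. Let $a=J^{-1}A/\tau$, and write $a=a_0+a_1$, where $a_0$ is traceless and $a_1$ is a multiple of $I$. Then

$$
\langle a,Ja\rangle=1,\qquad\langle a_1,Ja_1\rangle\to0,\qquad\|a_0\|^2\le\frac{Cd^2}M,\qquad\|a\|^2\le\frac{Cd^2L}M,
$$

and $W_\psi(a)\to\mathbb E\psi(B)/\alpha$.

*Proof.* Write $u=u_1$ and $v_j=(T_j/\kappa)u+\sqrt{1-T_j^2/\kappa^2}\,\zeta_j$. The vector $u$ is uniform and independent of the logits $T$. Given $(u,T)$, the $\zeta_j$ are independent uniform unit vectors in $u^\perp$. For any matrix $a$,

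$$
\mathbb E[\langle a,y_{11}\rangle^2\mid T]=\chi(a)\frac{(T_1-\bar T)^2}{\kappa^2}+\frac{\|a\|^2/d-\chi(a)}{d-1}\,\Omega, \tag{16}
$$

where

$$
\chi(a)=\mathbb E(u^\top au)^2=\frac{(\operatorname{tr}a)^2+\|a\|^2+\operatorname{tr}(a^2)}{d(d+2)},\qquad
\Omega=1-\frac{T_1^2}{\kappa^2}+\sum_{j\ge2}q_j^2\Big(1-\frac{T_j^2}{\kappa^2}\Big).
$$

The form (16) has no cross term between traceless matrices and multiples of $I$. Hence $J$ preserves both subspaces.

For traceless $a$, we have $\chi(a)\le2\|a\|^2/d^2$. Put $\omega=\mathbb E_Q[1+\sum_{j\ge2}q_j^2]\in[1,2]$. The $q_j$ depend only on the negative logits, so Lemma A.3(b) and (c) give, uniformly over traceless $a$,

$$
W_\psi(a)=\frac{M\omega}{d^2}\|a\|^2\big(\mathbb E\psi(B)+o(1)\big). \tag{17}
$$

Since $\mathbb EB=\alpha$, the eigenvalues of $J$ on this subspace are $(\alpha+o(1))M\omega/d^2$. For $a=I/\sqrt d$, equation (16) and Lemma A.3(d) give

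$$
\langle a,Ja\rangle\ge\frac{cM}{d\kappa^2}\ge\frac{cM}{d^2L}.
$$

The trace bound follows from (9).

Now split $A=A_0+A_1$ in the same way. Condition (5) says that $\|A_1\|^2=o(\|A\|^2/L)$. Therefore

$$
\langle A_0,J^{-1}A_0\rangle\asymp\frac{d^2\|A\|^2}M,\qquad\langle A_1,J^{-1}A_1\rangle=o\Big(\frac{d^2\|A\|^2}M\Big).
$$

This gives the stated properties of $a=J^{-1}A/\tau$. By (15) and Cauchy–Schwarz, $W_\psi(a)-W_\psi(a_0)\to0$. The last claim follows from (17) and $\langle a_0,Ja_0\rangle\to1$. ∎

Fix this $a$ from now on, and put $h_{ik}=\langle a,\xi_{ik}\rangle$. Note that $|h_{ik}|\le2\|a\||r_{ik}|$.

**Lemma A.5 (Concentration).** For continuous $\psi$, in probability,

$$
X_\psi:=\sum_{i,k}\psi(1-p_{ik})h_{ik}^2\to\frac{\mathbb E\psi(B)}\alpha,\qquad\sum_kh_{kk}^2\to1.
$$

*Proof.* By uniform approximation and (15), we may assume that $\psi$ is Lipschitz. Let

$$
Y_\psi=\sum_k(1-p_{kk})\,\psi(1-p_{kk})\,\langle a,y_{kk}\rangle^2.
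$$

By (8), $\mathbb E_VX_\psi=\mathbb E_VY_\psi$.

Deleting a pair $l\ne k$ changes $p_{kk}$ by at most $p_{kl}$. It changes $y_{kk}$ by at most $2p_{kl}/(1-p_{kk})$. The $k$-th summand therefore changes by at most $C\|a\|^2p_{kl}$. The $l$-th summand, which disappears, is at most $C\|a\|^2(1-p_{ll})$ in absolute value. The total change is at most $C\|a\|^2\Lambda_l$. By Efron–Stein and (10),

$$
\operatorname{Var}(\mathbb E_VX_\psi)\le\operatorname{Var}Y_\psi\le C\|a\|^4M\le Cd^4L^2/M\to0.
$$

Since $\sum_k|r_{ik}|=2(1-p_{ii})$, row $i$ contributes at most $C\|a\|^2(1-p_{ii})$ to $X_\psi$ in absolute value. Conditional independence gives $\mathbb E\operatorname{Var}(X_\psi\mid V)\le C\|a\|^4M\to0$.

Both $X_\psi$ and $Y_\psi$ thus concentrate at $W_\psi(a)$. For $\psi(t)=t$ we have $Y_\psi=\sum_kh_{kk}^2$ and $W_\psi(a)=1$. ∎

**Lemma A.6 (Conditional Means).** With $\bar h_k=\mathbb E_Vh_{kk}$, we have $\sum_k\mathbb E\bar h_k^2\to0$.

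*Proof.* By Jensen's inequality and (9), the contribution of $a_1$ is at most $\langle a_1,Ja_1\rangle\to0$. It remains to treat $a_0$.

Let $Z=\mathbb E_V\xi_{11}=\mathbb E_V[u_1g^\top]$, where $g=v_1-\sum_jp_{1j}v_j$ and $\|g\|\le2(1-p_{11})$. Cauchy–Schwarz, applied to each column, gives

$$
\|Z\|^2\le\|\mathbb E_Vu_1u_1^\top\|_{\mathrm{op}}\,\mathbb E_V\|g\|^2\le\Big(\frac{\mathbb ET_1^2}{\kappa^2}+\frac1{d-1}\Big)4\epsilon_1.
$$

Hence $\mathbb E\|Z\|^2=o(\epsilon)$.

The law of $Z$ is invariant under $Z\mapsto OZO^\top$ for orthogonal $O$. Under this action, the traceless matrices split into their symmetric and skew-symmetric parts. These are inequivalent irreducible subspaces, each of dimension at least $d(d-1)/2$. By Schur's lemma, the second-moment operator of $Z$ is scalar on each. Therefore

$$
n\,\mathbb E\langle a_0,Z\rangle^2\le\frac{2n\|a_0\|^2}{d(d-1)}\,\mathbb E\|Z\|^2=o(1).\qquad∎
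$$

**Lemma A.7 (One Row Carries Each Influence).** If $\gamma>1$, then

$$
\mathbb E\sum_k\sum_{i\ne i'}|h_{ik}||h_{i'k}|\to0.
$$

*Proof.* By conditional independence and (10), the expectation is at most

$$
16\|a\|^2n\,\mathbb E\epsilon_1^2\le Cd^2L\;\mathbb E\epsilon_1^2/\epsilon.
$$

Since $d^2L=N^{o(1)}$, it suffices to prove $\mathbb E\epsilon_1^2\le N^{-c}\epsilon$.

By the spherical moment bound and Lemma A.3(a), there is a constant $C_1$ such that the event

$$
\mathcal G=\Big\{\max_{2\le j\le N}|v_1^\top v_j|\le C_1\sqrt{L/d}\Big\}
$$

has probability at least $1-\epsilon/N$. Given $V$, write $u_1=(T_1/\kappa)v_1+\sqrt{1-T_1^2/\kappa^2}\,\zeta$. Here $T_1$ has density $f$, and $\zeta$ is an independent uniform unit vector in $v_1^\perp$.

Set $x=(1+\beta)/2$. Since $1/\beta<1$, we have $1-p_{11}\le\sum_{j\ge2}e^{(T_j-T_1)/\beta}$. On $\mathcal G\cap\{T_1\ge x\ell\}$, averaging over $\zeta$ gives

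$$
\mathbb E[1-p_{11}\mid V,T_1]\le N\exp\Big(\frac{\kappa^2}{2\gamma(d-1)}-\frac{(1-C_1\sqrt{L/d})\,x\ell}\beta\Big)=N^{2-2x+o(1)}.
$$

By (14), $\mathbb P(T_1<x\ell)\le2\varrho(x\ell)\le N^{-(\beta-x)^2+o(1)}$. As $1<x<\beta$, it follows that $\epsilon_1\le N^{-c}$ on $\mathcal G$. Hence $\mathbb E\epsilon_1^2\le N^{-c}\epsilon+\epsilon/N$. ∎

### A.5 From the True Parameter to the Trained Model

**Lemma A.8.** With probability tending to one, all quantities in Definition 3.1 exist. Up to error vectors in $\mathbb R^n$ of Euclidean norm $o_p(1)$,

$$
\mathsf{loo}_k\approx\mathsf{vif}_k\approx\sum_ih_{ik},\qquad\mathsf{if}^{(K)}_k\approx\sum_i(1-p_{ik}^K)h_{ik},\qquad\mathsf{pos}_k\approx h_{kk}.
$$

Moreover, $\langle A,\hat\theta-\theta^*\rangle/\tau=\sum_kh_{kk}+o_p(1)$.

*Proof.* Write $\tilde O(t)$ for a quantity that is $O_p(t(d\log n)^C)$, uniformly in $k$. By (10), $\max_k\Lambda_k=\tilde O(1)$ and $\sum_k\Lambda_k^2=O_p(M)$. Lemma A.4 gives $\|J^{-1}\|_{\mathrm{op}}=\tilde O(1/M)$ and $\|A\|/\tau\le2\sqrt M$.

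**The fitted parameter.** Efron–Stein and Lemma A.1(b) give $\mathbb E\|H-J\|_F^2\le150M$. By Jensen's inequality, the same bound holds for $J_V-J$. Thus Theorem 3.1 applies with $1/\lambda=\tilde O(1/M)$, and the minimizers exist.

By (9), $\mathbb E\|U\|^2\le4M$. Lemma A.1(c) and (a) now give $\|\hat\theta-\theta^*\|=\tilde O(M^{-1/2})$ and $\|\hat H-J\|_{\mathrm{op}}=\tilde O(M^{1/2})$. They also give

$$
\|\hat H^{-1}-J^{-1}\|_{\mathrm{op}}=\tilde O(M^{-3/2}),\qquad\|\hat\theta-\theta^*-J^{-1}U\|=\tilde O(M^{-1}). \tag{18}
$$

The second bound proves the last assertion of the lemma.

**Retraining.** The condition number of $\hat H$ is $\tilde O(1)$, and $\|\mathrm{VIF}(k)\|/n\le\Lambda_k\tilde O(1/M)$. By Theorem 3.1,

$$
\|\mathrm{LOO}(k)-\mathrm{VIF}(k)\|/n\le\Lambda_k\tilde O(M^{-2}). \tag{19}
$$

**Higher derivatives.** The features are bounded, so the $\theta$-derivatives of $p_{ik}$ and $y_{ik}$ of each fixed order have bounded multilinear operator norm. Further, $\nabla r_{ik}=-p_{ik}(1-p_{ik})y_{ik}$. This equals $r_{ik}$ times either $-p_{ik}y_{ik}$ or $(1-p_{ik})y_{ik}$. By induction, $\|\nabla^j\xi_{ik}\|\le C_j|r_{ik}|$. For fixed $j$ and $m\ge1$, it follows that

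$$
\|\nabla^jU(\hat\theta,\mathbf 1)\|=O_p(M),\qquad\|\nabla^j\partial_s^m\Gamma_k(\hat\theta,0)\|\le O_p(1)\Lambda_k.
$$

Differentiating (6) $m$ times at zero gives

$$
-\hat H\vartheta_k^{(m)}(0)=\partial_s^m\Gamma_k(\hat\theta,0)+\mathcal R_{k,m}.
$$

Each term of $\mathcal R_{k,m}$ is of one of two kinds. It is either a derivative of $U$ applied to at least two lower derivatives of $\vartheta_k$, or a mixed derivative of $\Gamma_k$ applied to at least one. Pure $\theta$-derivatives of $\Gamma_k$ vanish at $s=0$. Induction on $m$ therefore gives

$$
\|\vartheta_k^{(m)}(0)\|\le\Lambda_k\tilde O(1/M),\qquad\|\mathcal R_{k,m}\|\le\Lambda_k\tilde O(1/M).
$$

By (2), $\partial_s^m\Gamma_k(\hat\theta,0)/m!=\sum_i(1-\hat p_{ik})\hat p_{ik}^{m-1}\hat\xi_{ik}$. Summing over $m\le K$,

$$
\Big\|\mathrm{IF}^{(K)}(k)/n-\hat H^{-1}\sum_i(1-\hat p_{ik}^K)\hat\xi_{ik}\Big\|\le\Lambda_k\tilde O(M^{-2}). \tag{20}
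$$

**Removing the hats.** In Lemma 3.1 and in (20), replace $\hat H$ by $J$ and evaluate the other factors at $\theta^*$. By (18) and Lemma A.1(a), each attribution divided by $n$ changes by at most $\Lambda_k\tilde O(M^{-3/2})$. The errors in (19) and (20) are smaller. Each error vector in the statement thus has squared norm at most

$$
\frac{\|A\|^2}{\tau^2}\,\tilde O(M^{-3})\sum_k\Lambda_k^2=\tilde O(1/M)=o_p(1).\qquad∎
$$

### A.6 Proof of Theorem 3.2

Lemma A.8 gives existence and $\|\mathsf{vif}-\mathsf{loo}\|\to0$. Let $\Psi:\mathbb R^2\to\mathbb R$ be continuous, with $\Psi(tz)=t^2\Psi(z)$ for all real $t$. We claim that, in probability,

$$
\sum_k\Psi(\mathsf{loo}_k,\mathsf{if}^{(K)}_k)\to\mathbb E\Psi(1,B_K)/\alpha. \tag{21}
$$

By homogeneity and uniform continuity near the unit circle, for every $\delta>0$ there is $C_\delta$ with

$$
|\Psi(z+z')-\Psi(z)|\le\delta\|z\|^2+C_\delta\|z'\|^2.
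$$

We may therefore replace the vectors in (21) by any vectors of norm $O_p(1)$ that lie within $o_p(1)$ of them.

**Case $\gamma\le1$.** Here $B=1$. By (7), $\sum_{i\ne k}h_{ik}$ has conditional mean $-\bar h_k$. Conditional independence and Lemmas A.4 and A.6 give

$$
\mathbb E\sum_k\Big(\sum_{i\ne k}h_{ik}\Big)^2\le\sum_k\mathbb E\bar h_k^2+W_1(a)-1\to0.
$$

Also by (7), $\sum_ip_{ik}^Kh_{ik}$ has conditional mean zero. With $\psi(t)=(1-t)^{2K}$,

$$
\mathbb E\sum_k\Big(\sum_ip_{ik}^Kh_{ik}\Big)^2\le W_\psi(a)\to0.
$$

All four attribution vectors are therefore within $o_p(1)$ of $(h_{kk})_k$. Its squared norm tends to one by Lemma A.5. This proves (21) and the claims about $\mathsf{pos}$.

**Case $\gamma>1$.** Let $i(k)$ maximize $|h_{ik}|$ over $i$. Then

$$
\Big(\sum_{i\ne i(k)}|h_{ik}|\Big)^2\le\sum_{i\ne i'}|h_{ik}||h_{i'k}|.
$$

By Lemma A.7, the right side summed over $k$ is $o_p(1)$. We may thus replace $(\mathsf{loo}_k,\mathsf{if}^{(K)}_k)$ by $h_{i(k)k}\,(1,\,1-p_{i(k)k}^K)$. With $\psi(t)=\Psi(1,1-(1-t)^K)$, the sum in (21) becomes

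$$
\sum_k\psi(1-p_{i(k)k})\,h_{i(k)k}^2=X_\psi+o_p(1).
$$

Lemma A.5 proves (21). By Lemmas A.7 and A.8, both $\|\mathsf{pos}\|^2$ and $\langle\mathsf{pos},\mathsf{loo}\rangle$ equal $\sum_kh_{kk}^2+o_p(1)$, which tends to one.

**Parts (a)–(c).** Apply (21) to $\Psi(x,y)=x^2$, $xy$, $y^2$ and $x^2\psi(y/x)$. The last function, set to zero at $x=0$, is continuous because $\psi$ is bounded.

**Part (d).** Given $V$, the $h_{kk}$ are independent and bounded by $2\|a\|\to0$. By (9), their sum has conditional mean zero. Its conditional variance is $\langle a,J_Va\rangle-\sum_k\bar h_k^2$. This tends to one in probability by Lemma A.6 and the bound

$$
|\langle a,(J_V-J)a\rangle|=O_p(\|a\|^2\sqrt M)=o_p(1).
$$

Lindeberg's theorem, applied conditionally on $V$, and Lemma A.8 complete the proof. ∎

### A.7 Proof of Corollaries 4.1 and 4.2

The moments we need are

$$
\mathbb EB=\alpha,\qquad\mathbb EB^2=\frac{\alpha(1+\alpha)}2,\qquad\mathbb E(1-B)^{2K}=\prod_{j=1}^{2K}\Big(1-\frac\alpha j\Big).
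$$

Theorem 3.2 then gives Corollary 4.2 and the error formula in Corollary 4.1. It also gives the three stated limits for uncentered correlations. It remains to show that centering changes each vector by $o_p(1)$.

For $t>0$, the difference $\mathcal L(\theta,tb)-t\mathcal L(\theta,b)$ does not depend on $\theta$. Hence $\hat\theta(t\mathbf 1)=\hat\theta$, and differentiating at $t=1$ gives $\sum_k\mathrm{IF}(k)=0$. For $\gamma\le1$, every attribution vector is within $o_p(1)$ of the centered vector $\mathsf{if}^{(1)}$, which settles this case.

For $\gamma>1$, each approximating vector in Lemma A.8 has $\ell^1$ norm at most $2\|a\|\sum_k\Lambda_k=O_p(\|a\|M)$. The squared norm of its projection onto the constant vectors is therefore

$$
O_p(\|a\|^2M^2/n)=O_p(d^2L\,\epsilon).
$$

This is $o_p(1)$ by Lemma A.3(a), since $\Phi(x_*)>0$. ∎
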